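# The Price of Diversity: Bi-criteria Trade-offs for Diverse and Relevant Elements in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Search and summarization systems need subsets that are both diverse and useful. Bhaskara, Ghadiri, Mirrokni and Svensson (2016) introduced a linear programming framework for *sum-min* diversity, and asked for a bi-criteria approximation of diversity and coverage. We give one, and determine how much diversity an efficient algorithm can keep when utility must be within $\epsilon$ of its best approximation factor. Guarantees are relative to a feasible set that meets both targets. There are three regimes:

- For linear relevance under a fixed number of knapsack constraints, we keep $1/2-\epsilon$ of the diversity, for any fixed $\epsilon$.
- For linear relevance under a matroid constraint, the answer is $\Theta(\sqrt\epsilon)$.
- For monotone submodular utility, under a cardinality or matroid constraint, the answer is $\Theta(\epsilon)$.

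The matching hardness results are in the oracle model. For explicit partition matroids and coverage functions they hold up to a factor $O(\log^2(1/\epsilon))$. We also show that sum-min alone cannot be approximated to some constant below $1/2$ under partition matroids, or beyond $2\sqrt5-4\approx0.472$ under oracle matroids. Our hardness results assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

## 1 Introduction

A list of search results should avoid near duplicates, but it should also answer the query. Diversity is therefore usually optimized together with a utility, such as total relevance or the number of topics covered. We study this problem for the objective
$$\textsf{sum-min}(S)=\sum_{u\in S}d(u,S\setminus u),$$
also called remote-pseudoforest [9].

Bhaskara et al. [4] gave the first constant factor approximations for sum-min: $1/8$ under a matroid constraint, and roughly $1/(2e)$ under a large cardinality bound. They ruled out factors above $1/2$ under the planted clique assumption. A combinatorial constant factor algorithm for the cardinality case appears in [18]. Weighted sums of a submodular utility and other diversity measures are studied in [5, 11].

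**Drawbacks of guarantees in expectation.** Suppose some set of $k$ points has diversity $D$ and coverage $F$. The algorithm of [4] outputs a random set with expected size at most $k$, expected diversity at least $D/8$, and expected coverage at least $F/16$. As its authors point out, no single outcome need be good in both objectives, and they leave a bi-criteria approximation open. Moreover, a user may be unwilling to give up much utility. We therefore ask how much diversity can be had for an $\epsilon$ loss in utility.

**Our contributions.** An $(\alpha,\beta)$-approximation returns one feasible set with utility at least $\alpha F$ and diversity at least $\beta D$.

- For relevance under a fixed number of knapsack constraints, including a cardinality bound, we give a $(1-\epsilon,\,1/2-\epsilon)$-approximation for fixed $\epsilon$ (Theorem 1). This meets the hardness bound of [4] for diversity alone.
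- For relevance under any matroid, we give a $(1-\epsilon,\,\Omega(\sqrt\epsilon))$-approximation (Theorem 2).
- For any monotone submodular utility and any matroid, we give a $(1-1/e-\epsilon,\,\Omega(\epsilon))$-approximation (Theorem 3). This answers the question of [4]. The factor $1-1/e$ is optimal for coverage alone [12].

Next, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we show that the rates $\sqrt\epsilon$ and $\epsilon$ are optimal, up to constants with oracles and up to logarithmic factors for explicit inputs (Theorem 4). Thus relevance and coverage, which are treated together in [4], behave differently.

Finally, under the same assumption, we show that $1/2$ is not the approximation threshold of sum-min under matroids, even with no utility (Theorem 5). By Theorem 1, matroids are then strictly harder than cardinality constraints. In contrast, the sum of all pairwise distances has a $1/2$-approximation under every matroid [5].

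### 1.1 Notation and Preliminaries

Let $(V,d)$ be a metric space on $n$ points. We set $\textsf{sum-min}(S)=0$ if $|S|\le1$. A *relevance* function is $a(S)=\sum_{v\in S}a(v)$ with $a\ge0$. Submodular functions are nonnegative. As in [4], constraints are down-closed, so a cardinality constraint means $|S|\le k$. Throughout, $0<\epsilon<1/2$.

**Approximation factor.** An instance includes targets $F,D>0$. We are promised a feasible *benchmark* $O$ with utility at least $F$ and $\textsf{sum-min}(O)\ge D$. Unknown targets can be tried along a geometric grid. Randomized algorithms must succeed with probability at least $1/2$. Success can be checked, so it can be amplified.

**The ball constraints.** An *item* is a pair $b=(c_b,r_b)$, where $c_b\in V$ is its center and its radius $r_b$ is the distance from $c_b$ to some other point. Let $B'(b)=\{v:d(c_b,v)<r_b/2\}$. The relaxation of [4] has variables $x_b\ge0$ and the constraints
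$$\sum_{b:\,v\in B'(b)}x_b\le1\qquad\text{for all }v\in V.\tag{1}$$
For $o\in O$, put $R_o=d(o,O\setminus o)$. The balls $B'(o,R_o)$ are disjoint by the triangle inequality. So the indicator vector of the *benchmark items* $(o,R_o)$ satisfies (1).

**Matroid constraints.** A matroid $\mathcal M$ is given by an independence oracle, and $P(\mathcal M)$ is its polytope. We use two exchange theorems for bases $A,B$.

- (E1) There is a bijection $\pi:A\to B$, fixing $A\cap B$ pointwise, such that every $B-\pi(c)+c$ is a base [6].
- (E2) For every partition $A_1,\dots,A_L$ of $A$, there is a partition $B_1,\dots,B_L$ of $B$ such that every $(B\setminus B_i)\cup A_i$ is a base [16].

The case of one large radius is easy.

**Lemma 1.** *Let $f$ be monotone submodular, let the constraint be a matroid, and suppose that some $R_o\ge\rho$. With $O(n^2)$ calls to an $\alpha$-approximation for marginals of $f$ over minors of the matroid, we can find an independent $S$ with $f(S)\ge\alpha F$ and $\textsf{sum-min}(S)\ge\rho$.*

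*Proof.* Try each independent ordered pair $(u,u')$ with $d(u,u')\ge\rho$. Contract the pair, delete all other points at distance less than $\rho$ from $u$, and maximize the marginal value of $f$. After the pair is added back, $u$ contributes at least $\rho$ to the diversity. For $u=o$ and $u'\in O\setminus o$, the utility is at least $f(\{u,u'\})+\alpha\big(f(O)-f(\{u,u'\})\big)\ge\alpha F$. $\square$

## 2 Relevance under Knapsack Constraints

**Theorem 1.** *Fix $p$ and $\epsilon$. Consider $p$ knapsack constraints with nonnegative costs, and $p$ relevance functions $a_i$. Suppose that a feasible $O$ has $a_i(O)\ge F_i$ for all $i$ and $\textsf{sum-min}(O)\ge D$. A randomized polynomial time algorithm finds a feasible $S$ with $a_i(S)\ge(1-\epsilon)F_i$ for all $i$ and $\textsf{sum-min}(S)\ge(1/2-\epsilon)D$.*

The main step rounds (1) while preserving several linear functions at once. For weights $w$ on items, write $w(x)=\sum_bw(b)x_b$.

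**Lemma 2.** *For every fixed $m$ and $\delta\in(0,1/2)$ there is $\eta>0$ with the following property. Let $x$ satisfy (1). Let $w_1,\dots,w_m$ be nonnegative weights and $W_1,\dots,W_m$ positive numbers, with $w_i(x)\le W_i$ and $w_i(b)\le\eta W_i$ on the support of $x$. In polynomial time, with probability at least $1/2$, we can find a set $P$ of items such that*

1. *$d(c_b,c_{b'})\ge(1-\delta)\max(r_b,r_{b'})/2$ for all distinct $b,b'\in P$;*
2. *$|w_i(P)-w_i(x)|\le\delta W_i$ for all $i$.*

When all radii are equal, Mestre, Trinh and Wirth [19], improving on [1], obtain a comparable guarantee for group counts. Their proof uses the symmetry of neighborhoods. With unequal radii, one item can block many smaller ones, and its effect can propagate through all scales.

We color a conflict graph greedily, as in interval scheduling [3], and limit propagation by a random shift of the scales, in the spirit of [17]. Set
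$$\gamma=1/\lceil34m/\delta\rceil,\qquad\Delta=\gamma^{-3},\qquad Q=(1+\gamma)\Delta,\qquad\Lambda=\Delta/\gamma.$$
Let $J$ be a multiple of $1/\gamma$ so large that $\lambda=(1+\gamma)^{-\gamma J}$ satisfies $J\Lambda\lambda\le\gamma/2$. The *scale* of an item is $s(b)=\lfloor\log_{1+\gamma}r_b\rfloor$, and $\hat r_b=(1+\gamma)^{s(b)}$.

The algorithm works with copies of items. A copy $u$ *covers* $v$ if $c_v\in B'(u)$. Two distinct copies *conflict* if $d(c_u,c_v)<(1-\gamma)\max(\hat r_u,\hat r_v)/2$. If they conflict and $s(u)\ge s(v)$, then $u$ covers $v$.

---
**procedure** color-round$(x)$

1. In each of $\Delta$ independent trials, create a copy of each item $b$ independently with probability $x_b$. Give each copy a uniform label in $\{1,\dots,\Lambda\}$. Choose a uniform $s_0\in\{0,\dots,J-1\}$.
2. Discard $v$ if more than $Q$ sampled copies cover it (counting itself), if another sampled copy with the same label covers it, or if $(s(v)+s_0)\bmod J\ge(1-\gamma)J$.
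3. Direct each remaining conflict toward the copy with the lexicographically larger pair (scale, label). Let $\mathrm{Anc}(v)$ be the set of copies reachable from $v$, including $v$.
4. Call $u$ *heavy* if $\sum_{v:\,u\in\mathrm{Anc}(v)}w_i(v)>\sqrt\eta\,W_i$ for some $i$. Delete all heavy copies, and call the remaining graph $H$.
5. Process $H$ in decreasing order. Give each copy a uniform color in $\{1,\dots,Q\}$ among those not used by its out-neighbors. Return color class 1.
---

**Analysis.** Conflicting copies of equal scale cover each other, so their labels differ after step 2. Thus step 3 defines an acyclic graph. The out-neighbors of a copy cover it, so there are at most $Q-1$ of them, and step 5 always has a color available.

**Lemma 3.** *Every $\mathrm{Anc}(v)$ has size at most $C=Q^{J\Lambda+1}$.*

*Proof.* Define the *block* of $v$ as $\lfloor(s(v)+s_0)/J\rfloor$. Blocks never decrease along a directed path, and a path has at most $J\Lambda$ vertices in each block.

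Suppose that a path from $v$ enters a new block at $u$. Each arc with head $u'$ has length less than $(1-\gamma)\hat r_{u'}/2$. By step 2, a copy $j$ blocks below $u$ has rounded radius at most $\lambda^j\hat r_u$. Therefore
$$d(c_v,c_u)<\frac{\hat r_u}{2}\Big(1-\gamma+J\Lambda\sum_{j\ge1}\lambda^j\Big)\le\frac{\hat r_u}{2},$$
so $u$ covers $v$.

Hence every member of $\mathrm{Anc}(v)$ is reached by a path inside one block, starting at one of the at most $Q$ copies that cover $v$. Each starting point reaches at most $Q^{J\Lambda}$ copies in this way. $\square$

*Proof of Lemma 2.* A color class has no conflicts, and $(1-\gamma)/(1+\gamma)\ge1-\delta$. This proves part 1. For part 2 we follow the weights through the procedure, taking $\eta$ small in terms of all the constants above.

The sampled $w_i$-weight has mean $\Delta w_i(x)$ and variance at most $\Delta\eta W_i^2$. By Chebyshev's inequality, with probability at least $0.9$ it is within $\gamma\Delta W_i$ of its mean for every $i$. It is then at most $QW_i$.

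Condition on a given copy being sampled. By (1), the number of other copies covering it has mean and variance at most $\Delta$. The three rules in step 2 therefore apply with probabilities at most $\Delta/(\gamma\Delta)^2$, $\Delta/\Lambda$ and $\gamma$, each of which equals $\gamma$. By Markov's inequality, with probability at least $0.9$ this step discards weight at most $30m\gamma\Delta W_i$ for every $i$.

Assume both events. By Lemma 3 and double counting, there are at most $mCQ/\sqrt\eta$ heavy copies. Their $w_i$-weight is at most $mCQ\sqrt\eta\,W_i\le\gamma\Delta W_i$. Altogether,
$$|w_i(H)/Q-w_i(x)|\le33m\gamma W_i.$$

Now fix $H$. By symmetry, each copy receives color 1 with probability $1/Q$. The color of $v$ depends only on the independent random seeds of the copies in $\mathrm{Anc}(v)\cap H$. So two colors are independent unless the copies share a non-heavy ancestor. The copies that share one with a given $v$ have weight at most $C\sqrt\eta\,W_i$. Thus
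$$\mathrm{Var}[w_i(P)]\le\frac{w_i(H)}{Q}\,C\sqrt\eta\,W_i\le C\sqrt\eta\,W_i^2.$$
With probability at least $0.9$, every $w_i(P)$ is within $\gamma W_i$ of its mean. The total error is at most $34m\gamma W_i\le\delta W_i$. $\square$

*Proof of Theorem 1.* Let $\delta=\epsilon/3$ and $m=2p+1$, and take $\eta\le1$ from Lemma 2. The objectives are $w_0(b)=r_b$, with target $F_0=D$, and $w_i(b)=a_i(c_b)$ for $i\ge1$.

For each objective, guess the $\lceil p/(\delta\eta)\rceil$ benchmark items of largest weight, or all of them if there are fewer. Let $G$ be the union of the guesses, so $|G|\ge2$. Call objective $i$ *open* if $w_i(G)<F_i$. In that case every other benchmark item has $w_i$-weight at most $\delta\eta F_i/p$.

Let $K_j$ be the budget of knapsack $j$ that remains after paying for $G$. Allow an item $b$ if

- $w_i(b)\le\eta F_i$ for every open $i$;
- its $j$th cost is at most $\eta K_j$ for every $j$;
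- $d(c_b,c_g)\ge\max(r_b,r_g)$ for every $g\in G$.

A benchmark item outside $G$ can fail only the second condition, and at most $p/\eta$ of them do. These have total weight at most $\delta F_i$ in each open objective. Putting mass $1-\delta$ on the others gives a vector $x$ on allowed items that satisfies (1), has $j$th cost at most $(1-\delta)K_j$, and has
$$w_i(G)+w_i(x)\ge(1-2\delta)F_i\qquad\text{for every open }i.$$
We find such a vector by linear programming.

Apply Lemma 2 with the bound $\max(F_i,w_i(x))$ for each open objective and the bound $K_j$ for each cost. If $K_j=0$, allowed items have zero cost and we omit that knapsack. Let $S$ be the set of centers of $G\cup P$. It obeys every budget, and $w_i(G\cup P)\ge(1-3\delta)F_i$ for all $i$.

By part 1 of the lemma and the third condition above, each $c_b\in S$ is at distance at least $(1-\delta)r_b/2$ from the rest of $S$. Hence $\textsf{sum-min}(S)\ge(1-\delta)(1-3\delta)D/2\ge(1/2-\epsilon)D$. $\square$

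**Running time.** There are $n^{O_{p,\epsilon}(1)}$ guesses, each requiring one LP. The exponent is very large, and we do not claim that this algorithm is practical.

## 3 General Matroid Constraints

**Theorem 2.** *For relevance under any matroid constraint, there is a randomized $(1-\epsilon,\ \sqrt\epsilon/3200)$-approximation that runs in polynomial time.*

We start from an independent set of maximum relevance, and isolate points one at a time, reoptimizing after each. The next lemma bounds the total cost of isolating each benchmark point separately. Write $\mathrm{opt}(\mathcal N)$ for the largest relevance of an independent set of $\mathcal N$.

**Lemma 4.** *Let $I$ be independent in a matroid $\mathcal N$. Let $K_o$, for $o\in I$, be pairwise disjoint sets of elements outside $I$. Obtain $\mathcal N_o$ by deleting $K_o$ and contracting $o$. Then*
$$\sum_{o\in I}\big(\mathrm{opt}(\mathcal N)-a(o)-\mathrm{opt}(\mathcal N_o)\big)\le2\big(\mathrm{opt}(\mathcal N)-a(I)\big).$$

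*Proof.* For $\theta>0$, let $X$ be the set of elements of relevance at least $\theta$. The greedy algorithm gives $\mathrm{opt}(\mathcal N)=\int_0^\infty\mathrm{rk}(X)\,d\theta$, and similarly for $\mathcal N_o$. So the term for $o$ is the integral of
$$\mathrm{rk}(X)-\mathrm{rk}((X\setminus K_o)+o)+\mathbf 1[o\notin X].$$
If $o\notin\mathrm{span}(X)$, adding $o$ raises the rank by one. In all cases, therefore, this expression is at most
$$\mathrm{rk}(X)-\mathrm{rk}(X\setminus K_o)+\mathbf 1[o\in\mathrm{span}(X)\setminus X].$$
By submodularity and disjointness, the rank differences sum to at most
$$\mathrm{rk}(X)-\mathrm{rk}\Big(X\setminus\bigcup_oK_o\Big)\le\mathrm{rk}(X)-|I\cap X|.$$
The indicators also sum to at most $\mathrm{rk}(X)-|I\cap X|$, because $I$ is independent. Integrating over $\theta$ proves the lemma. $\square$

Set $z=\sqrt\epsilon/40$, $h=z/n$ and $\rho=zD/80$. By Lemma 1 with $\alpha=1$, we may assume that every $R_o<\rho$.

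For a list $P$ of items whose centers form an independent set $C$, define
$$U=V\setminus\bigcup_{b\in P}B'(b),\qquad\mathcal N=(\mathcal M/C)|U,\qquad\mathrm{val}(P)=a(C)+\mathrm{opt}(\mathcal N).$$
An item $b$ is *available* if $c_b\in U$, the set $C+c_b$ is independent, and $r_b\le\rho$. Its cost is $\mathrm{val}(P)-\mathrm{val}(P+b)$, which is nonnegative and can be computed greedily. We use the following LP over the available items:
$$\text{minimize }\sum_b\mathrm{cost}(b)\,x_b\quad\text{subject to (1)},\quad\Big(\sum_{b:\,c_b=c}x_b\Big)_{c\in U}\in P(\mathcal N),\quad\sum_br_bx_b=\frac D2.\tag{2}$$

---
**procedure** isolate

1. Start with $P$ empty, and perform step 2 for $n$ rounds.
2. Solve (2). If it is feasible, append at most one item to $P$, choosing $b$ with probability $hx_b$.
3. Call a center *spoiled* if it lies in the ball of a later item. Return the unspoiled centers, together with a maximum relevance independent set of the final $\mathcal N$.
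---

**Analysis.** Since $\sum_bx_b\le n$, step 2 is well defined. The output $S$ is independent. If $c_b$ is unspoiled, it is the only point of $S$ in $B'(b)$: earlier centers in this ball are spoiled, and everything chosen later avoids it. A subscript $t$ denotes the state after $t$ rounds.

**Lemma 5.** *The procedure can be coupled with sets $O=O_0\supseteq\dots\supseteq O_n$ such that $O_t$ is independent in $\mathcal N_t$, and $\Pr[o\notin O_n]\le2z$ for every $o\in O$.*

*Proof.* Consider a round in which (2) is feasible. Write its vector in $P(\mathcal N_t)$ as a convex combination $\sum_I\mu_I\mathbf 1_I$ of independent sets. For each $I$, extend $I$ and $O_t$ to bases and take the bijection $\pi_I$ from (E1).

If $b$ is chosen, sample $I\ni c_b$ with probability proportional to $\mu_I$, and set
$$O_{t+1}=(O_t-\pi_I(c_b))\setminus B'(b).$$
This set is independent in $\mathcal N_{t+1}$. If nothing is chosen, set $O_{t+1}=O_t$.

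Each pair $(I,c)$ with $c\in I$ occurs with probability $h\mu_I$. Since $\pi_I$ is injective, a given $o$ is exchanged with probability at most $h$. By (1), it lies in the new ball with probability at most $h$. Summing over the rounds gives $2z$. $\square$

*Proof of Theorem 2.* Let $\tau$ be the first $t<n$ with $\sum_{o\in O_t}R_o<D/2$, and let $\tau=n$ if there is none. Lemma 5 and Markov's inequality give $\Pr[\tau<n]\le4z\le0.1$.

*Relevance.* Let $A=\mathrm{opt}(\mathcal M)$ and $\sigma=A-a(O)\ge0$. For $t<\tau$, the benchmark items of $O_t$, scaled by a factor of at most one, are feasible for (2). Apply Lemma 4 with $K_o=(B'(o,R_o)\cap U_t)-o$. It shows that the optimum of (2) is at most $2(A-a(O_t))$. By Lemma 5,
$$\mathbb E[A-\mathrm{val}(P_\tau)]\le2z\big(A-(1-2z)a(O)\big)=2z\sigma+4z^2a(O).$$

Each round adds expected center relevance at most $hA$. Once chosen, a center is spoiled with probability at most $z$, by (1). So the expected relevance of the spoiled centers is at most $z^2A$.

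These two losses are nonnegative, and their sum has expectation at most $3z\sigma+5z^2a(O)$. With probability at least $0.9$, the sum is at most ten times this bound. If also $\tau=n$, then
$$a(S)\ge a(O)+(1-30z)\sigma-50z^2a(O)\ge(1-\epsilon)F.$$

*Diversity.* Let $\xi_t\in[0,\rho]$ be the radius added to $P_t$, or zero if no item is added. For $t<\tau$, its conditional mean is $hD/2$. The martingale sum $\sum_{t<\tau}(\xi_t-hD/2)$ thus has second moment at most $\rho zD/2$. It exceeds $zD/4$ in absolute value with probability at most $8\rho/(zD)=0.1$.

The total radius of the spoiled items has expectation at most $z^2D/2$. With probability at least $0.9$, it is at most $5z^2D\le zD/8$.

All four good events hold together with probability at least $0.6$. The unspoiled radii then sum to at least $zD/8=10\rho$. In particular $|S|\ge2$, and $\textsf{sum-min}(S)\ge5\rho$. Since $\rho=\sqrt\epsilon\,D/3200$, the theorem follows. $\square$

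## 4 Coverage Objectives and Hardness

For coverage, we insert a small part of a diverse solution into a solution of high utility. Theorem 4 will show that this simple method has the right dependence on $\epsilon$.

**Theorem 3.** *For any monotone submodular utility $f$ given by a value oracle, and any matroid constraint, there is a randomized $(1-1/e-\epsilon,\ \epsilon/180)$-approximation. Its running time is polynomial in the input size and $1/\epsilon$.*

*Proof.* Under a matroid constraint, there are algorithms with expected ratio $1-1/e$ for monotone submodular functions [7] and $1/8$ for sum-min [4, Theorem 2]. By repetition, we obtain the ratios $1-1/e-\epsilon/2$ and $1/9$ with high probability.

Let $L=\lceil4/\epsilon\rceil$ and $\rho=D/(18L)$. By Lemma 1, we may assume that every $R_o<\rho$. Then $O$ has diversity at least $D$ in the truncated metric $\min(d,\rho)$. Using that metric, find an independent $Y$ for which the numbers $r_y=\min(d(y,Y\setminus y),\rho)$ sum to at least $D/9=2L\rho$.

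Form disjoint groups $Y_1,\dots,Y_L\subseteq Y$, closing each group as soon as its sum exceeds $\rho$. Each group uses at most $2\rho$, so this is possible, and each has at least two points. Let $K_i$ be the union of the open balls of radius $r_y/2$ around the points $y\in Y_i$. The sets $K_i$ are disjoint.

Next, find an independent $T$ with $f(T)\ge(1-1/e-\epsilon/2)F$. Extend $Y$ and $T$ to bases and apply (E2). This gives disjoint sets $B_i$ such that each
$$S_i=Y_i\cup\big(T\setminus(B_i\cup K_i)\big)$$
is independent.

Order $T$, and let $a(t)$ be the marginal value of $t$ given its predecessors. Submodularity gives $f(T')\ge f(\emptyset)+a(T')$ for all $T'\subseteq T$, with equality at $T$. Each $t\in T$ belongs to at most two of the sets $B_i\cup K_i$. Hence some $i$ satisfies
$$f(\emptyset)+a\big(T\setminus(B_i\cup K_i)\big)\ge(1-2/L)f(T)\ge(1-1/e-\epsilon)F.$$

The algorithm need not compute the $B_i$. For each $i$, it extends $Y_i$ greedily by a subset of $T\setminus K_i$ of maximum $a$-weight, and it returns the extension of largest utility. Every $y\in Y_i$ is at distance at least $r_y/2$ from the rest of that set. The diversity is therefore at least $\rho/2\ge\epsilon D/180$. $\square$

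### 4.1 Hardness of the Trade-offs, and Hardness Below Factor 1/2

**Theorem 4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There is an absolute constant $C_0$ such that, for every fixed $\epsilon$, no randomized polynomial time algorithm achieves any of the following guarantees.*

| | Utility | Constraint | Guarantee |
|---|---|---|---|
| (a) | relevance | explicit partition matroid | $(1-\epsilon,\ C_0\sqrt\epsilon\log^2(1/\epsilon))$ |
| (b) | explicit coverage | cardinality | $(1-1/e-\epsilon,\ C_0\,\epsilon\log^2(1/\epsilon))$ |
| (c) | relevance | oracle matroid | $(1-\epsilon,\ 3\sqrt\epsilon)$ |
| (d) | oracle monotone submodular | cardinality | $(1-1/e-\epsilon,\ 130\,\epsilon)$ |

*Part (c) holds without the complexity assumption.*

**Theorem 5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and consider maximizing sum-min alone in randomized polynomial time.*

*(a) For some absolute constant $c>0$, the factor $1/2-c$ cannot be achieved under explicit partition matroids.*

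*(b) No constant factor greater than $2\sqrt5-4$ can be achieved under oracle matroids.*

The instances consist of tight clusters that are far from one another. Diversity rewards clusters containing exactly one chosen point, while utility requires many points in other clusters. The benchmark separates these two roles, but an efficient algorithm cannot find the separation. Full proofs are in the supplementary material.

**Conclusions.** Near-optimal utility can be combined with sum-min diversity, at a price that depends on both the utility and the constraint. We have not optimized the constants in Theorems 2 and 3. The logarithmic factors for explicit inputs remain open, as does the exact threshold for sum-min under matroids.

# Supplementary Material

In all our instances the points are partitioned into clusters, and $Z(S)$ is the set of clusters containing exactly one point of $S$. In Sections A and B, distances are $1$ between clusters and $1/n$ inside a cluster. Hence
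$$\textsf{sum-min}(S)\le|Z(S)|+1,\qquad\text{and}\qquad\textsf{sum-min}(S)\ge|Z(S)|\ \text{ if }|S|\ge2.\tag{3}$$
When a construction uses two NP-hard gap problems, we derive both from the same SAT formula. They are then both YES instances or both NO instances.

## A Hardness for Explicit Instances

### A.1 The starting problems

**Constraint satisfaction.** Let $q\ge3$ be one less than a power of two, and let $\gamma>0$. Consider $m$ constraints, each requiring $q$ distinct Boolean variables to lie in a translate of the Hadamard code. Each constraint has $q+1$ satisfying assignments, and each of its variables is zero in half of them.

Chan [8] shows that it is NP-hard to distinguish instances in which $(1-\gamma)m$ constraints can be satisfied (YES) from those in which at most $sm$ can (NO), where $s=(q+1)2^{-q}+\gamma$. By taking disjoint copies, we may assume that $m$ is large.

Following [13], create one cluster for each constraint and each of its satisfying assignments. For a variable $j$, let $X_j$ and $Y_j$ be the clusters that assign it $0$ and $1$. Then
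$$|X_j|=|Y_j|=:\ell_j,\qquad\Phi:=\sum_j\ell_j=q(q+1)m/2.$$
For a set $Z$ of clusters, write $x_j=|Z\cap X_j|$ and $y_j=|Z\cap Y_j|$.

**Lemma 6.** *In the YES case, there is a set $Z^*$ of between $(1-\gamma)m$ and $m$ clusters that misses $X_j$ or $Y_j$ for every $j$. In the NO case, every $Z$ satisfies $|Z|\le sm+\sum_j\min(x_j,y_j)$.*

*Proof.* In the YES case, take the clusters that agree with a good assignment. In the NO case, delete from $Z$ the smaller of $Z\cap X_j$ and $Z\cap Y_j$, for every $j$. The remaining clusters agree with a single assignment and belong to distinct satisfied constraints. So there are at most $sm$ of them. $\square$

**Set cover.** Feige, Lovász and Tetali [14], building on [12], prove the following for all constants $c_0,\gamma'>0$. Given a set system $(\Omega,\mathcal A)$ and an integer $t$, it is NP-hard to distinguish these cases:

- YES: some $t$ sets cover $\Omega$.
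- NO: for each $i\le c_0t$, any $i$ sets cover at most a $1-(1-1/t)^i+\gamma'$ fraction of $\Omega$.

Instances with bounded $t$ can be solved directly, so we may assume $t\ge2/\gamma$. Take $c_0=\ln(1/\gamma)$ and $\gamma'=\gamma/2$. Since $(1-1/t)^i\ge e^{-i/t}-1/t$, in the NO case
$$\text{any }\tau t\text{ sets leave at least an }e^{-\tau}-\gamma\text{ fraction uncovered, for all }\tau\ge0.\tag{4}$$

We also use the convex function $\psi(\tau)=e^{1-\tau}+\tau-2$. It is nonnegative, and it is at least $1/40$ when $|\tau-1|\ge1/4$.

For the rest of this section, let $\gamma=\min(\epsilon,1/8)$, and choose $q=O(\log(1/\epsilon))$ so that $s\le2\epsilon$. The diversity target is $D=m/2$.

### A.2 Proof of Theorem 4(a)

Let $M=\lceil1/\epsilon\rceil$. For each $j$ and each $(u,v)\in X_j\times Y_j$, create $M$ parts of capacity one. Each part has one point in $u$ and one in $v$, both of relevance $1/(M\ell_j)$. Each cluster also has a spare point of relevance zero, in a part of its own. Set $F=\Phi$.

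In the YES case, choose a point outside $Z^*$ from every two-point part, and add the spare points of $Z^*$. This meets both targets.

In the NO case, let $S$ be independent with relevance at least $(1-\epsilon)\Phi$, and put $Z=Z(S)$. The parts with both points in $Z$ have total weight $\sum_jx_jy_j/\ell_j$. The set $S$ collects at most $|Z|/M\le\epsilon\Phi$ from them. Hence $\sum_jx_jy_j/\ell_j\le2\epsilon\Phi$, and Cauchy–Schwarz gives
$$\sum_j\min(x_j,y_j)\le\Big(\sum_j\ell_j\Big)^{1/2}\Big(\sum_j\frac{x_jy_j}{\ell_j}\Big)^{1/2}\le\sqrt{2\epsilon}\,\Phi.$$
By Lemma 6 and (3), $\textsf{sum-min}(S)=O(\sqrt\epsilon\,q^2)D$. The stated approximation would therefore distinguish the two cases. $\square$

### A.3 Proof of Theorem 4(b)

A *cell* is a triple $(j,u,v)$ with $u\in X_j$ and $v\in Y_j$. Each cell has its own copy of $\Omega\times\Omega$ as topics, with total weight $1/\ell_j$ spread uniformly. The total weight of all topics is $\Phi$.

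For each $j$, each $u\in X_j\cup Y_j$ and each $A\in\mathcal A$, put a point $(j,u,A)$ in cluster $u$. If $u\in X_j$, it covers $A\times\Omega$ in all cells $(j,u,\cdot)$. If $u\in Y_j$, it covers $\Omega\times A$ in all cells $(j,\cdot,u)$. Each cluster also has a spare point that covers nothing. Set $k=t\Phi+m$ and $F=\Phi$.

In the YES case, choose for each $j$ a side missed by $Z^*$, and take a cover of size $t$ in every cluster of that side. Add the spare points of $Z^*$. This set has size at most $k$ and meets both targets.

In the NO case, suppose that $|S|\le k$ and $S$ covers weight at least $(1-1/e-2\epsilon)\Phi$. Let $\tau_{ju}t$ be the number of points $(j,u,\cdot)$ in $S$, and put $\tau_{juv}=\tau_{ju}+\tau_{jv}$. By (4), at least an $e^{-\tau_{juv}}-2\gamma$ fraction of cell $(j,u,v)$ is uncovered.

For a cell drawn in proportion to its weight, we thus have
$$\mathbb E[\tau]\le\frac{k}{t\Phi}\le1+\gamma,\qquad\mathbb E[e^{-\tau}]\le\frac1e+2\epsilon+2\gamma.$$
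It follows that $\mathbb E[\psi(\tau)]\le12\epsilon$.

Let $Z=Z(S)$, and fix $j$ with $x_j,y_j>0$. For $u\in Z\cap X_j$, $v\in Z\cap Y_j$, $u'\in X_j$ and $v'\in Y_j$,
$$\tau_{juv'}+\tau_{ju'v}-\tau_{ju'v'}=\tau_{juv}\le2/t\le1/4.$$
So one of the three numbers on the left differs from $1$ by at least $1/4$. Let $\Psi_j$ be the sum of $\psi(\tau)$ over the cells of $j$. Averaging over $u,v,u',v'$ gives
$$\frac1{40}\le\frac{\Psi_j}{x_j\ell_j}+\frac{\Psi_j}{y_j\ell_j}+\frac{\Psi_j}{\ell_j^2}\le\frac{3\Psi_j}{\ell_j\min(x_j,y_j)}.$$
Therefore $\sum_j\min(x_j,y_j)\le120\,\Phi\,\mathbb E[\psi(\tau)]\le1440\,\epsilon\Phi$. By Lemma 6 and (3), $\textsf{sum-min}(S)=O(\epsilon q^2)D$.

To remove the weights, replace each topic of $j$ by $\lceil\Phi/(\epsilon\ell_j)\rceil$ copies. Up to a common scale, this multiplies each weight by a factor in $[1,1+\epsilon]$. The extra $\epsilon$ allowed in the NO case absorbs this error. $\square$

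## B Hardness in the Oracle Model

We use the smoothing method of [15, 20]. Let $\gamma$ be a small constant with $1/\gamma$ an integer. There are $N$ clusters, where $N$ is a large multiple of $2/\gamma$, and $H$ is a uniformly random set of $N/2$ of them. For $a,b\in[0,1/2]$, define
$$\phi(a,b)=(a+b)^2-\big(\max\{|a-b|-\gamma,0\}\big)^2.$$
Both partial derivatives of $\phi$ lie in $[0,2]$ and are nondecreasing in both arguments. Also, $\phi(0,1/2)\le\gamma$ and $\phi(1/2,1/2)=1$.

For $\mu\in[0,1]^N$, put
$$\Gamma_H(\mu)=1-\phi\Big(\frac1N\sum_{u\in H}\mu_u,\ \frac1N\sum_{u\notin H}\mu_u\Big),\qquad\Gamma_0(\mu)=1-\Big(\frac1N\sum_u\mu_u\Big)^2.$$
We always have $\Gamma_H\ge\Gamma_0$. For fixed $\mu$, Hoeffding's inequality for sampling without replacement gives
$$\Pr_H[\Gamma_H(\mu)\ne\Gamma_0(\mu)]\le2e^{-\gamma^2N}.\tag{5}$$

### B.1 Proof of Theorem 4(c)

For a set $J$ of clusters, let $g_H(J)=N^2\,\Gamma_H(\mathbf 1-\mathbf 1_J)$. This function is integer valued, monotone and submodular. It vanishes at $\emptyset$, and its marginals are at most $2N$.

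Put $2N$ points in each cluster. Call a set independent if, for every $J$, it has at most $g_H(J)$ points in the clusters of $J$. This defines a matroid $\mathcal M_H$ in which the union of $J$ has rank $g_H(J)$ [10]. Define $\mathcal M_0$ in the same way from $\Gamma_0$, so that $g_0(J)=N^2-(N-|J|)^2$.

**Lemma 7.** *The matroid $\mathcal M_H$ has an independent set $O$ with $|O|\ge(1-\gamma)N^2$ and $|Z(O)|\ge N/2$. An algorithm making $\mathrm{poly}(N)$ queries has the same execution on $\mathcal M_H$ and $\mathcal M_0$ with probability $1-o(1)$.*

*Proof.* Take one point from each cluster outside $H$. This set is independent because $g_H(J)\ge g_0(J)\ge|J|$. Using points of $H$, extend it to size at least $g_H(H)\ge(1-\gamma)N^2$.

For the second claim, fix the algorithm's random bits and follow its execution on $\mathcal M_0$. A query that is independent in $\mathcal M_0$ is independent in $\mathcal M_H$. For each dependent query, fix a violated constraint $J$. By (5) and a union bound, with probability $1-o(1)$ all these sets satisfy $g_H(J)=g_0(J)$, and then all answers agree. $\square$

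Give every point relevance one, and set $F=(1-\gamma)N^2$ and $D=N/2$, with $\gamma\le\epsilon$. We treat the output as one more query. By Lemma 7, the stated approximation would, with positive probability, meet both guarantees with a set $S$ that is independent in $\mathcal M_0$.

Such a set has $|S|\le N^2-|Z(S)|^2+|Z(S)|$. From $|S|\ge(1-\epsilon)F$ we get $|Z(S)|\le\sqrt{2\epsilon}\,N+1$. For large $N$, (3) gives $\textsf{sum-min}(S)<3\sqrt\epsilon\,D$, a contradiction. $\square$

### B.2 Proof of Theorem 4(d)

Let $\gamma\le\epsilon/40$. Put a copy of the set system of Section A.1 in each cluster, with one point for each set. Choose $N$ linear in the size of that system. Let $\mu_u(S)$ be the fraction of $\Omega$ left uncovered by the points of $S$ in cluster $u$, and define
$$f_H(S)=\Gamma_H(\mu(S)),\qquad f_0(S)=\Gamma_0(\mu(S)).$$

The function $f_H$ is monotone submodular. Indeed, as $S$ grows, a new point lowers $\mu_u$ by less, and the partial derivatives of $\phi$ also decrease.

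Set $k=(t+1)N/2$, $F=1-\gamma$ and $D=N/2$. Run the supposed algorithm with the efficiently computable oracle $f_0$.

In the YES case, take a cover in each cluster of $H$ and one point in each other cluster. This meets both targets for $f_H$. Apply (5) to all queries and to the output. With probability at least $1/2-o(1)$, our run returns a feasible $S$ with
$$f_0(S)\ge1-1/e-\epsilon-\gamma\qquad\text{and}\qquad\textsf{sum-min}(S)\ge65\epsilon N.\tag{6}$$

In the NO case, no feasible set satisfies (6). To see this, let $S$ have $\tau_ut$ points in cluster $u$, and put $z=|Z(S)|/N$. The average of the $\tau_u$ is at most $1/2+\gamma$. For $u\in Z(S)$ we have $\psi(\tau_u+1/2)\ge1/40$. Hence
$$\frac1N\sum_ue^{1/2-\tau_u}=\frac32-\frac1N\sum_u\tau_u+\frac1N\sum_u\psi(\tau_u+\tfrac12)\ge1-\gamma+\frac z{40}.$$
By (4), the average of the $\mu_u$ is at least $e^{-1/2}(1+z/40-3\gamma)$. So $f_0(S)\le1-(1+z/20-6\gamma)/e$.

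The first inequality in (6) now forces $z\le60\epsilon$. For large $N$, this contradicts the second by (3). Testing feasibility and (6) therefore decides an NP-hard problem. $\square$

## C Hardness below Factor 1/2

We replace each point by a small instance that is itself hard to approximate beyond $1/2$.

For every constant $\gamma>0$, the following problem is NP-hard. Given a graph $G$ partitioned into $g$ cliques, distinguish independence number at least $(1-\gamma)g$ (YES) from at most $\gamma g$ (NO). This is the graph of [13] for the instances of Section A.1, with large $q$ and small error. Its vertices are the clusters defined there, and its edges join inconsistent assignments.

Let $\mathcal M$ be a matroid on a clustered set $V$, and let $W\ge2$. Define a matroid $\mathcal M\otimes G$ on $V\times V(G)$ as follows. A set is independent if, for each of the $g$ cliques, its points over that clique have distinct first coordinates that form an independent set of $\mathcal M$. This is a direct sum of parallel extensions of $\mathcal M$. It is a partition matroid whenever $\mathcal M$ is a partition matroid with unit capacities.

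A point $(v,a)$ belongs to the cluster of $v$. Points in different clusters are at distance $Wg$. Distinct points $(v,a)$ and $(v',a')$ in one cluster are at distance $1$ if $v=v'$ and $aa'$ is an edge, and at distance $2$ otherwise. These distances form a metric.

**Lemma 8.** *In the YES case, every independent set $O$ of $\mathcal M$ with $|O|\ge2$ gives an independent set of $\mathcal M\otimes G$ with diversity at least*
$$g\big[2(1-\gamma)(|O|-|Z(O)|)+W|Z(O)|\big].$$
*In the NO case, every independent set has diversity at most*
$$g\max_Z\Big[\mathrm{rk}_{\mathcal M}\big(V\setminus\textstyle\bigcup Z\big)+\gamma|V|+W|Z|\Big],$$
*where $Z$ ranges over sets of clusters.*

*Proof.* In the YES case, let $I$ be a maximum independent set of $G$. For each $v\in O$ that is alone in its cluster, take one point of $\{v\}\times I$. For every other $v\in O$, take all of $\{v\}\times I$. The result is independent. Points of the first kind contribute $Wg$, and the others contribute $2$.

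In the NO case, let $S$ be independent and put $Z=Z(S)$. The points in $Z$ contribute at most $Wg$ each. There are at most $g\cdot\mathrm{rk}_{\mathcal M}(V\setminus\bigcup Z)$ other points, and each contributes $1$ or $2$. For a fixed first coordinate, those that contribute $2$ form an independent set of $G$. So there are at most $\gamma g|V|$ of them in total. $\square$

*Proof of Theorem 5(a).* There is a constant $\Delta_0$ for which the following is NP-hard [2]. Given a graph of maximum degree at most $\Delta_0$ and an integer $m$, distinguish independence number at least $m$ from at most $m/4$. Let this graph have $N$ vertices and edge set $E$. We may assume $m\ge N/(\Delta_0+1)$.

Create one cluster per vertex. For each edge, create $W$ parts of capacity one, each with one point at either endpoint. Give each cluster a spare point in a part of its own. Call this matroid $\mathcal M$, and consider $\mathcal M\otimes G$.

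In the YES case, fix an independent vertex set of size $m$. Take its spare points, and take a point outside it from every edge part. Lemma 8 gives diversity at least
$$g\big[2(1-\gamma)(W|E|-N)+Wm\big].$$

In the NO case, any vertex set $Z$ spans at least $|Z|-m/4$ edges. Lemma 8 bounds the diversity by
$$g\big[W(|E|+m/4)+N+\gamma(2W|E|+N)\big].$$

For a large constant $W$ and a small constant $\gamma$, the ratio of these bounds is arbitrarily close to
$$\frac{|E|+m/4}{2|E|+m}\le\frac12-\frac1{4\Delta_0(\Delta_0+1)+4}.$$
This proves part (a). $\square$

*Proof of Theorem 5(b).* Use the matroids of Section B.1, with $N$ linear in the size of $G$. Set $W=2\theta N$, where $\theta=\sqrt5-2$.

In the YES case, Lemmas 7 and 8 show that the optimum for $\mathcal M_H\otimes G$ is at least
$$gN^2\big(2+\theta-4\gamma-o(1)\big).$$
In the NO case, the optimum for $\mathcal M_0\otimes G$ is at most
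$$gN^2\max_z\big(1-z^2+2\theta z+2\gamma\big)=gN^2(1+\theta^2+2\gamma).$$

Note that $(1+\theta^2)/(2+\theta)=2\sqrt5-4$. Suppose an algorithm achieves a larger constant factor, and choose $\gamma$ small enough. Run it on $\mathcal M_0\otimes G$. This oracle is efficiently computable, since for each size of $J$ it suffices to check the fullest clusters.

Each query amounts to at most $g$ queries to $\mathcal M_0$. By Lemma 7, the run agrees with a run on $\mathcal M_H\otimes G$ with probability $1-o(1)$, including a final feasibility test. In the YES case, it therefore returns an independent set whose diversity exceeds the NO bound, with probability at least $1/2-o(1)$. In the NO case this is impossible. So the algorithm would decide an NP-hard problem. $\square$
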